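# Multiple Descent That No Tuning Removes: Every Profile of Rates Occurs for Path-Regularized Multilayer Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu [1] derives double descent in the width for path-regularized networks under a prescribed regularization schedule, and leaves aside the case where the regularization is tuned separately at each width. We show that the tuned error can follow an arbitrary profile of rates. Given a depth $L\ge3$ and exponents $\gamma_1,\dots,\gamma_K\in(1/2,1)$, we construct an input distribution and a single-neuron target, neither depending on the sample size $n$. At $K$ consecutive first-layer widths, with wide later layers, the optimally tuned generalization error is $n^{-\gamma_1},\dots,n^{-\gamma_K}$, up to an arbitrarily small loss in the exponent. The tuning may use both the data and the target. The same holds for equal widths at every depth $L\ge2$ if the dimension grows with $n$. The tuned error can therefore have any number of peaks, each exceeding both neighbours by a factor of almost $\sqrt n$. The range of exponents cannot be enlarged.

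**Index Terms.** Path regularization, generalization error, multilayer neural networks, optimal tuning, multiple descent.

## I. Introduction

### A. Double Descent and Path Regularization

Yu [1] attributes double descent of path-regularized networks to shrinkage. The regularization parameter $\lambda$ prescribed there grows with the width up to the interpolation threshold and then drops, and the error follows it.

This leaves open whether the peak belongs to the estimator or to the schedule. In the remark following its theorem on width-independent regularization, [1] expressly makes no claim about a $\lambda$ chosen to minimize the error at each width. Results for ridge regression [3] suggest that such tuning should flatten the curve. We ask how much can be proved about the shape of the tuned curve.

### B. Our Contributions

1. *Optimal tuning imposes no shape.* Every finite sequence of rates between $n^{-1}$ and $n^{-1/2}$ occurs at consecutive widths, although the approximation error is zero at all of them.
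2. *The bounds of [1] cannot be made to match.* Once $\lambda$ dominates the noise, they place the squared error of a realizable target between the orders $\lambda^2$ and $\lambda$. We realize any finite list of intermediate powers with one target and one $\lambda$.
3. *The lower bounds concern the generalization error of the nonconvex estimator.* They hold simultaneously for all $\lambda\ge0$ and all global minimizers.

Section V states the results, and Sections VI and VII give the construction. The proofs are in the Supplementary Information.

### C. Main Results at a Glance

Let $\mathcal E(\mathbf m)$ be the smallest squared generalization error of any minimizer, for any $\lambda$, at width vector $\mathbf m$.

**(i) Arbitrary rates** (Theorem V.1). Along the dilation $k\mathbf m_0$ of $\mathbf m_0=(1,n,\dots,n)$,
$$n^{-\gamma_j-\tau}\le \mathcal E\big((k_0+j)\mathbf m_0\big)\le Cn^{-\gamma_j}\log^2n,\qquad j=1,\dots,K,$$
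where $\tau>0$ is arbitrary. In dimension $d\ge n$ one may take $\mathbf m_0=(1,\dots,1)$.

**(ii) No other rates** (Proposition V.3). For a realizable target, the tuned error is $O(n^{-1/2}\log n)$. With constant probability, the tuned empirical error is at least $c/n$.

**The mechanism.** The target has several cheap representations, and the first-layer width decides which one the penalty selects. Shrinkage pushes one neuron of that representation onto inputs where the target vanishes. The mass of those inputs sets the rate. Lowering $\lambda$ does not help, because the network then fits noise on a separate part of the support.

**What is not claimed.** Our distributions are atomic, and their dimension is large. We treat global minimizers with ReLU activation and squared loss. We do not cover the case of fixed dimension with all widths growing with $n$.

## II. Related Work

The two-regime bounds of [1] extend those of Wang and Lin [2] for two layers, where the penalty is equivalent to weight decay.

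Nakkiran et al. [3] prove that optimally tuned ridge regression is monotone in the model size for an isotropic random projection model. They also give a two-dimensional example in which it is not monotone in the sample size. Girardin et al. [4] derive scaling laws for quadratic networks under optimal regularization and width constraints. The closest statement to ours is that of Chen et al. [5], who prescribe the ascents and descents of the risk of *unregularized linear* regression as features are added.

We use several known ideas. Making one part of a design require small $\lambda$ and another require large $\lambda$ is the basis of the counterexample in [3] and of the slow-rate lower bounds in [6]. Bellec [7] studies the two effects for convex estimators, as the large signal bias and the noise barrier. Our dual certificate uses the relation between ReLU neurons and zonotopes from the convex analysis of two-layer networks [8]. Our complexity estimate is the standard one [9], [10].

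The new ingredient is a way of making each width select its own set of neurons at every depth. This lets us assign the rates independently.

## III. Notation

We write $\sigma(t)=t_+$ and $\tilde x=(x,1)$, and $|\cdot|$ for the Euclidean norm. The norms $\|\cdot\|_2$ and $\|\cdot\|_n$ are those of $L^2(\mu)$ and of the empirical measure. **A statement written with $\|\cdot\|$ holds for each of these two norms.**

Positive constants $c,C$ may change from line to line. They may depend on $L$, $\tau$, the noise level and the $\gamma_j$. They never depend on $n$, on $\lambda$, or on the widths or dimension that grow with $n$. The same uniformity applies to $o(\cdot)$.

## IV. Problem Setup

We observe $y_i=f^*(x_i)+\epsilon_i$, where the $x_i$ are independent draws from a distribution $\mu$ on the unit ball $\mathbf B^d$. The $\epsilon_i\sim N(0,\sigma_\epsilon^2)$ are independent of each other and of the inputs, and $\sigma_\epsilon>0$.

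As in [1], a network of depth $L$ and width vector $\mathbf m=(m_1,\dots,m_{L-1})$, and its path norm, are
$$g(x;\theta)=w^L\sigma\big(w^{L-1}\cdots\sigma(w^1\tilde x)\big),\qquad \nu(\theta)=\sum_{i_1,\dots,i_{L-1}}\big|w^L_{i_{L-1}}\cdots w^2_{i_2i_1}\big|\,|w^1_{i_1}|.$$
The function $g(\cdot;\theta)$ is $\nu(\theta)$-Lipschitz. Put $\Delta_\theta=g(\cdot;\theta)-f^*$.

A *minimizer* is a global minimizer of $\frac12\|y-g(\cdot;\theta)\|_n^2+\lambda\nu(\theta)$, or equivalently of
$$F(\theta)=\tfrac12\|\Delta_\theta\|_n^2-\langle\epsilon,\Delta_\theta\rangle_n+\lambda\nu(\theta).$$
Minimizers exist for $\lambda>0$, by normalization of the hidden units and compactness. The tuned error is
$$\mathcal E(\mathbf m)=\inf\big\{\|\Delta_{\hat\theta}\|_2^2:\ \lambda\ge0,\ \hat\theta\text{ a minimizer at }(\mathbf m,\lambda)\big\}.$$

Slow rates call for a growing number of weights. We consider two settings, and call their width vectors *admissible*.

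- **(A) Fixed dimension.** Here $L\ge3$, $d$ is fixed, $m_1=k$ and $m_2,\dots,m_{L-1}\ge n$.
- **(B) Equal widths.** Here $L\ge2$, $d\ge n$ and $\mathbf m=(k,\dots,k)$.

## V. Every Profile of Rates Occurs

Let $\lambda_+=n^{-1/2}\log n$.

**Theorem V.1.** Fix $L$, $\tau>0$ and $\gamma_1,\dots,\gamma_K\in(1/2,1)$. In each setting there are an integer $k_0$, a distribution $\mu$ and a target $f^*(x)=\sigma(w^*\cdot x)$ with the following property. For all large $n$, with probability at least $1-C/n$, for every $j\le K$ and every admissible $\mathbf m$ with $m_1=k_0+j$:

(i) for every $\lambda\ge0$, every minimizer satisfies $\|\Delta_{\hat\theta}\|^2\ge n^{-\gamma_j-\tau}$;

(ii) for $\lambda=\lambda_+$, every minimizer satisfies $c\lambda_+^{2\gamma_j}\le\|\Delta_{\hat\theta}\|^2\le C\lambda_+^{2\gamma_j}$.

In (A), the dimension is chosen by the construction, and none of $d,k_0,\mu,f^*$ depends on $n$. In (B), $k_0=3$ and every $d\ge n$ is allowed.

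Alternating the exponents $1-\tau/4$ and $1/2+\tau/4$, with tolerance $\tau/4$, gives the following.

**Corollary V.2.** For any $\tau\in(0,1/2)$, the tuned error can have any prescribed number of peaks, each exceeding its values at both adjacent widths by a factor $n^{1/2-\tau}$.

Exponents outside $[1/2,1]$ are impossible in Theorem V.1. Part (i) of the next statement is the usual slow rate, and part (ii) uses the scaling identity of [1].

**Proposition V.3.** Let $\mu$ be arbitrary, and let $f^*$ be a network of width vector $\mathbf m$ with path norm at most $M$ and $\|f^*\|_2>0$. For large $n$, with constants depending on $L,M,\sigma_\epsilon$ and $\|f^*\|_2$:

(i) with probability at least $1-C/n$, every minimizer at $\lambda_+$ has $\|\Delta_{\hat\theta}\|^2\le C\lambda_+$;

(ii) with probability at least $1/10$, every minimizer at every $\lambda\ge0$ has $\|\Delta_{\hat\theta}\|_n^2\ge c/n$.

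## VI. The Construction

Fix
$$0<a<\min\{\tau/4,\ 1/20,\ 1-\max_j\gamma_j\},\qquad \eta=a^2/6,\qquad q=\lceil15/(a\eta)\rceil.$$
Take $k_0=q+2$ in (A) and $k_0=3$ in (B). The index $k$ ranges over $k_0+1,\dots,k_0+K$. Define $p_k>2$ by $p_k/(p_k-1)=2\gamma_{k-k_0}$.

### A. Competing Representations

Let $\Xi=\prod_k(\{\pm1\}\times\{1,\dots,k-1\})$ and $D=|\Xi|\ge6$. Identify $\mathbb R^D$ with the functions on $\Xi$. If the $k$th component of $\omega\in\Xi$ is $(\varsigma,l)$, put
$$s_{k,0}(\omega)=\varsigma,\qquad s_{k,i}(\omega)=\varsigma\,(2\cdot\mathbf 1\{i=l\}-1),\quad 1\le i<k.$$
Let $S_k$ be the set of these $k$ sign vectors.

The equation $\sum_ib_is_{k,i}=0$ holds exactly when $b_1=\dots=b_{k-1}$ and $b_0=(k-3)b_1$. Up to scaling, the only linear relation in $S_k$ is therefore
$$\sum_{s\in S_k}c_ss=0,\qquad c_s>0,\qquad\sum_{s\in S_k}c_s=1.\tag{1}$$
Different sets $S_k$ have orthogonal spans, because their elements are centered functions of independent components.

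Let $P_k$ be the orthogonal projection of $\mathbb R^{D+1}$ onto $\operatorname{span}(S_k)\times\{0\}$. For a small $\kappa>0$, fixed below, put
$$Q=\sum_kkP_k,\qquad T=\mathrm{Id}+\kappa Q,\qquad\rho=\frac1{4D},\qquad w_s=\frac{(s,1)}{\sqrt{D+1}}\quad(s\in\{\pm1\}^D).$$

An input consists of a *base part* in $\mathbb R^{D+1}$, then $2D+1+K$ *tag* coordinates, and then a *reservoir part*. We use the following points, all of which lie in the unit ball for small $\kappa$.

| Points | Base part | Other nonzero coordinates |
|---|---|---|
| $2D+1$ anchors | $\rho T(\pm e_\omega,1/D)$ for $\omega\in\Xi$, and $\rho(0,\kappa^2)$ | the anchor's own tag, equal to $\kappa^2$ |
| blockers | $\rho T(s,1-D)$ for $s\in\{\pm1\}^D\setminus\bigcup_kS_k$ | none |
| segments $\ell_k(r)$, $-1\le r\le1$ | $\rho T(s_{k,0},-D-r)$ | the segment's own tag, equal to $\kappa^2$ |
| reservoir | $\rho(0,-1)$ | a reservoir part of norm at most $1/2$ |

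Consider
$$g_k(x)=\sum_{s\in S_k}c_s\,\sigma(T^{-1}w_s\cdot x_{\rm base}).$$
This is a network of width vector $(k,1,\dots,1)$ and path norm
$$\nu_k=\Big(\frac{D(1+\kappa k)^{-2}+1}{D+1}\Big)^{1/2}=1-\frac{\kappa kD}{D+1}+O(\kappa^2).\tag{2}$$
It vanishes at the blockers and at $\ell_k(0)$. By (1), it equals $\rho\sqrt{D+1}/(2D)$ at the first $2D$ anchors and $\rho\kappa^2/\sqrt{D+1}$ at the last. These values are positive and independent of $k$.

Let $f^*$ be the single neuron that has weights only on the anchor tags and takes these values at the anchors. It vanishes at all other points in the table.

### B. Each Width Selects One Representation

For a network $g$, let $\bar w_i$ be the unit vector in the direction of $w_i^1$, chosen arbitrarily if $w_i^1=0$. Let $\alpha_i$ be the contribution to $\nu$ of the paths through first-layer neuron $i$ whose later weights are all positive. Put $\beta=\nu-\sum_i\alpha_i$.

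**Lemma VI.1.** For every network and every $x$,
$$\Big|g(x)-\sum_i\alpha_i\sigma(\bar w_i\cdot\tilde x)\Big|\le\beta\max_i\sigma(\bar w_i\cdot\tilde x).\tag{3}$$
For a nonempty finite set $R$ of nonzero inputs, put $h_R(w)=\sum_{x\in R}\sigma(w\cdot(x,0))$ and $h_R^*=\max_{|w|=1}h_R(w)$. Then
$$\sum_{x\in R}\big(g(x)-g(0)\big)\le\sum_i\alpha_ih_R(\bar w_i)+\beta\big((h_R^*)^{-2}+|R|^{-2}\big)^{-1/2}.\tag{4}$$

The coefficient of $\beta$ in (4) is strictly below $h_R^*$. A deep network that nearly attains $h_R^*\nu$ must therefore be close to a shallow one.

Call $\theta$ **$k$-tight** if $m_1=k$, $\nu(\theta)\le\nu_k+\kappa^2$, and $|\Delta_\theta|\le\kappa^2$ at all anchors and blockers.

**Proposition VI.2.** For sufficiently small $\kappa$, every $k$-tight network vanishes on the blockers, on the reservoir, and on the segments $\ell_{k'}$ with $k'\ne k$. On its own segment it has the form
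$$g(\ell_k(r);\theta)=A(\theta)\,(r(\theta)-r)_+,\qquad c\le A(\theta)\le C,\quad|r(\theta)|\le\tfrac12.$$
The choice of $\kappa$ is independent of the later widths and of the dimension of the reservoir part.

We fix such a $\kappa$. Let $\delta(\theta)$ be the maximum of $|\Delta_\theta|$ over the anchors. The next lemma finds a point of each segment past which moving the kink saves path norm at a linear rate.

**Lemma VI.3.** There are $r_k\in(-1,0)$, $\Omega_k^*<\nu_k+\kappa^2$ and $\delta_0,t_0>0$, all independent of $n$, with the following properties. Write $\psi(\theta)=(r(\theta)-r_k)_+$. For large $n$ and every admissible $\mathbf m$ with $m_1=k$:

(i) every $k$-tight $\theta$ with $\delta(\theta)\le\delta_0$ satisfies $\nu(\theta)\ge\Omega_k^*-C(\delta(\theta)+\psi(\theta))$;

(ii) for each $t\in[0,t_0]$ there is a $k$-tight $\theta_t$ with $\delta(\theta_t)=0$, $\psi(\theta_t)\le t$ and $\nu(\theta_t)\le\Omega_k^*-ct+1/n$.

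### C. The Distribution

We first list reservoir atoms $z_1,z_2,\dots$ by giving their reservoir parts.

- In (B), these are $e_i/2$, one for each remaining coordinate.
- In (A), they are $(\zeta,u)/(2\sqrt{q+1})\in\mathbb R^{q+1}$, listed level by level for $B=2,4,8,\dots$. Level $B$ has $u=1/B$ and $\zeta\in\{0,1/B,\dots,(B-1)/B\}^q$.

The distribution $\mu$ has three parts:

- mass $1/3$ spread uniformly over the anchors and blockers;
- for each $k$, mass $1/(3K)$ on the *probes* $\ell_k(r_k+2^{-i})$, $i\ge1$, proportionally to $2^{-i(p_k-2)}$;
- mass $1/3$ on the $z_i$, proportionally to $i^{-1-a}$.

The anchors, blockers and probes form the *core*. By Proposition VI.2, the network $\theta_0$ of Lemma VI.3 equals $f^*$ at every atom of $\mu$.

## VII. The Two Regimes of the Regularization Parameter

Let $N_x$ be the number of observations at the atom $x$. Let $\bar\epsilon(x)$ be their mean noise, or zero if $N_x=0$. Then $\langle\epsilon,f\rangle_n=\langle\bar\epsilon,f\rangle_n$ for every $f$.

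Write $\mathbf 1_{\rm core}$ and $\mathbf 1_{\rm res}$ for the indicators of the core and the reservoir. Write $\mathbf 1_{\le I}$ and $\mathbf 1_{>I}$ for those of $\{z_i:i\le I\}$ and $\{z_i:i>I\}$. Put
$$I_*=(n/\log^2n)^{1/(1+a)},\qquad\lambda_-=n^{-1/2-2\eta-a/4}.$$

**Lemma VII.1.** For large $n$, with probability at least $1-C/n$, the following hold for all $I\in[\sqrt n,n^2]$.

(a) Only $O(\log n)$ core atoms are observed, and no $z_i$ with $i>n^{3/a}$ is observed. Every atom satisfies
$$\tfrac12n\mu(x)-C\log n\le N_x\le2n\mu(x)+C\log n.$$

(b) We have
$$\|\bar\epsilon\mathbf 1_{\rm core}\|_n^2\le\frac{C\log n}n,\qquad\|\bar\epsilon\mathbf 1_{\rm res}\|_n^2\le\frac{CI_*\log^2n}n,\qquad\|\bar\epsilon\mathbf 1_{\le I}\|_n^2\le\frac{CI}n.$$
If $I\le I_*$, then also $\|\bar\epsilon\mathbf 1_{\le I}\|_n^2\ge cI/n$.

(c) Every network $g$ of depth $L$ and path norm $\nu$ satisfies
$$|\langle\epsilon,g\rangle_n|\le C\nu\sqrt{\frac{\log n}n},\qquad|\langle\epsilon,g\mathbf 1_{>I}\rangle_n|\le C\nu\sqrt{\frac{I^{-a}\log n}n}.$$

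The remaining statements hold on this event, for large $n$ and any admissible $\mathbf m$ with $m_1=k$.

**Lemma VII.2 (The reservoir is cheap to fit).** Let $v$ be supported on the observed reservoir atoms, and put $|v|^2=\sum_iv(z_i)^2$. Some network of width vector $\mathbf m$ equals $f^*+v$ on the sample and has path norm at most $C(1+n^\eta|v|)$.

**Proposition VII.3 (Small $\lambda$ overfits).** If a minimizer has $\|\Delta_{\hat\theta}\|^2\le n^{-1/2-4a}$, then $\lambda\ge\lambda_-$, and $\hat\theta$ is $k$-tight with $\delta(\hat\theta)\le\delta_0$.

**Proposition VII.4 (Larger $\lambda$ shrinks).** Let $\lambda\ge\lambda_-$ and $\gamma=\gamma_{k-k_0}$. Every $k$-tight minimizer with $\delta(\hat\theta)\le\delta_0$ satisfies
$$\|\Delta_{\hat\theta}\|^2\ge c\min(\lambda,\lambda_+)^{2\gamma}.$$
If $\lambda=\lambda_+$, it also satisfies $\|\Delta_{\hat\theta}\|^2\le C\lambda_+^{2\gamma}$.

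## VIII. Comparison with Existing Results

By Lemma VII.1(c), $\lambda_+$ dominates the dual norm of the noise. In that range, the shrinkage and slow-rate arguments of [1] give the orders $\lambda^2$ and $\lambda$ for a realizable target. Theorem V.1(ii) shows that neither exponent can be improved, and that both can be approached at adjacent widths of one problem.

The example supports the shrinkage explanation of [1]. The estimator at $\lambda_+$ is nearly optimal and vanishes on the reservoir. The noise it fits contributes only $O(\log n/n)$, far below its error.

The example also shows that shrinkage peaks need not sit at the interpolation threshold. All our architectures have more than $n$ weights, and so lie on the branch where the upper bound of [1] is nonincreasing.

## IX. Discussion

Any theorem limiting the number of peaks of the tuned error must restrict the input distribution or the architecture. Simplicity of the target is not enough, since ours is one neuron. It remains to determine which profiles occur when the input density is bounded above and below, and which occur for equal, growing widths in fixed dimension.

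## X. Supplementary Information

We use Carathéodory's theorem in the following form. A linear combination of vectors in $\mathbb R^N$ can be rewritten using at most $N$ of them, without increasing the $\ell^1$ norm of its coefficients.

### A. Proofs of the results in Section VI

**Proof of Lemma VI.1.** For a hidden unit with output $u$, define $\nu_u,\alpha_{i,u},\beta_u$ using the paths that end at that unit. If $u=\sigma(\sum_vb_vv)$, then
$$\alpha_{i,u}=\sum_{b_v>0}b_v\alpha_{i,v},\qquad\beta_u=\sum_{b_v>0}b_v\beta_v+\sum_{b_v<0}|b_v|\nu_v.\tag{5}$$
The same recursion holds at the output.

By induction, $0\le u(x)\le\nu_u\max_i\sigma(\bar w_i\cdot\tilde x)$. A second induction, using (5) and $|\sigma(t)-t'|\le|t-t'|$ for $t'\ge0$, gives (3).

For (4), put $P(f)=\sum_{x\in R}(f(x)-f(0))_+$. This functional is sublinear, and $P(\pm\sigma(f))\le P(\pm f)$. Hence
$$N(f)=\Big((h_R^*)^{-2}\max\{P(f),P(-f)\}^2+f(0)^2\Big)^{1/2}$$
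is a seminorm with $N(\sigma(f))\le N(f)$ and $N(w\cdot\tilde x)\le|w|$. It follows that $N(u)\le\nu_u$ for every hidden unit.

Since $u\ge0$, we also have $P(-u)\le|R|u(0)$. Combining the two bounds gives
$$P(-u)\le\nu_u\big((h_R^*)^{-2}+|R|^{-2}\big)^{-1/2}.$$
First-layer unit $i$ has $P(u)\le|w_i^1|h_R(\bar w_i)$. A later unit has
$$P(u)\le\sum_{b_v>0}b_vP(v)+\sum_{b_v<0}|b_v|P(-v).$$
Induction with (5) bounds $P(g)$ by the right side of (4). The left side of (4) is at most $P(g)$. ∎

**Proof of Proposition VI.2.**

*Step 1: the most efficient neurons.* Let $R_0=\{\rho(\pm e_\omega,1/D):\omega\in\Xi\}$ and
$$h(u)=\sum_{x\in R_0}\sigma(u\cdot x)=\max_{R'\subset R_0}u\cdot\sum_{x\in R'}x.$$
Suppose $R'$ contains exactly one point from $j$ of the $D$ pairs. Then
$$\Big|\sum_{x\in R'}x\Big|^2\le\rho^2\big(j+(2D-j)^2/D^2\big).$$
Since $D>4$, this is strictly increasing in $j\in[0,D]$. For $j=D$ the sum is $\rho(s,1)$ for a sign vector $s$. So the maximum of $h$ on the unit ball is $h^*=\rho\sqrt{D+1}$, and it is attained exactly at the vectors $w_s$.

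*Step 2: limits of tight networks.* Take any sequence $\kappa\to0$ and any corresponding $k$-tight networks. The later widths and the reservoir dimension may vary along the sequence. Let $u_i$ be the base part of $\bar w_i$. Pass to a subsequence on which $\beta$ and all $\alpha_i,u_i$, $1\le i\le k$, converge.

Apply (4) to $R=TR_0$, with all other coordinates zero. The anchors lie within $O(\kappa^2)$ of the corresponding points of $R\cup\{0\}$, and the networks are $2$-Lipschitz. The left side of (4) is therefore $h^*+O(\kappa^2)$. Also $h_R^*\le h^*(1+O(\kappa))$. For a fixed $c_1<1$ and small $\kappa$, we obtain
$$1-O(\kappa^2)\le\sum_i\alpha_i\frac{h(Tu_i)}{h^*}+c_1\beta.\tag{6}$$
Subtract this from $\sum_i\alpha_i+\beta\le\nu_k+\kappa^2$ and use (2):
$$(1-c_1)\beta+\sum_i\alpha_i\Big(1-\frac{h(Tu_i)}{h^*}\Big)\le-\frac{\kappa kD}{D+1}+O(\kappa^2).\tag{7}$$
Moreover,
$$h(Tu_i)/h^*\le|Tu_i|\le1+\kappa\,u_i^\top Qu_i+O(\kappa^2).\tag{8}$$

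Mark limits by a superscript $\infty$. By (6)–(8), $\beta^\infty=0$ and $\sum_i\alpha_i^\infty=1$. Whenever $\alpha_i^\infty>0$, we also have $h(u_i^\infty)=h^*$, so $u_i^\infty=w_{s_i}$ for a sign vector $s_i$. As $w_{s_i}$ is a unit vector, the remaining part of $\bar w_i$ tends to zero in norm.

Inserting (8) into (7) and dividing by $\kappa$ gives
$$\sum_i\alpha_i^\infty\,w_{s_i}^\top Qw_{s_i}\ge\frac{kD}{D+1}.\tag{9}$$
Here and in Step 3, only indices with $\alpha_i^\infty>0$ are included.

*Step 3: the limit uses $S_k$.* By (3), the networks converge uniformly on the unit ball to $\sum_i\alpha_i^\infty\sigma(w_{s_i}\cdot x_{\rm base})$. This function vanishes at the limiting blockers. Since $w_s\cdot(s,1-D)>0$, every $s_i$ lies in $\bigcup_{k'}S_{k'}$.

The limit also takes equal values at $\rho(e_\omega,1/D)$ and $\rho(-e_\omega,1/D)$ for every $\omega$. This means $\sum_i\alpha_i^\infty s_i=0$. By orthogonality and (1), each $S_{k'}$ is either absent or entirely present, with weights proportional to $c_s$.

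There are only $k$ neurons, so only sets with $k'\le k$ can be present. On $S_{k'}$ we have $w_s^\top Qw_s=k'D/(D+1)$. Thus (9) forces all the weight onto $S_k$. Consequently all $k$ neurons have positive limiting weight, $i\mapsto s_i$ is a bijection onto $S_k$, and $\alpha_i^\infty=c_{s_i}$.

*Step 4: conclusion.* Distinct sign vectors satisfy $s\cdot s'\le D-2$. Each limiting preactivation is therefore at most $-\rho/\sqrt{D+1}$ on the blockers, the reservoir and the other segments. Far along the subsequence, the whole first layer is inactive there, and the output is exactly zero.

On $\ell_k$ the same applies to every neuron except the one converging to $w_{s_{k,0}}$. The normalized preactivation of this neuron is affine in $r$ and converges to $-\rho r/\sqrt{D+1}$. By homogeneity of the later layers, the output on $\ell_k$ is a constant times its positive part. By (3), that constant tends to $c_{s_{k,0}}$.

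Hence the stated form holds, with $r(\theta)\to0$ and $A(\theta)\to A_k:=c_{s_{k,0}}\rho/\sqrt{D+1}$. No sequence with $\kappa\to0$ can therefore consist of counterexamples to the proposition with the bounds $A_k/2\le A(\theta)\le2A_k$. ∎

**Proof of Lemma VI.3.** We use two modifications of a tight network. Each changes only first-layer weights on tags, so neither affects the blockers or interferes with the other.

*Correcting the anchors.* Let $\delta_0$ be half the smallest value of $f^*$ at an anchor, and suppose $\delta(\theta)\le\delta_0$. At each anchor $x$, use its tag to multiply all first-layer preactivations by $f^*(x)/g(x;\theta)>0$. By homogeneity, the output there becomes $f^*(x)$. Each first-layer row changes by at most $C\delta(\theta)$ times its norm. So $\nu$ increases by at most $C\delta(\theta)$.

*Moving the kink.* Using the tag of $\ell_k$, move the zero of the one relevant preactivation from $r(\theta)$ to $r(\theta)-t$. That row changes by at most $Ct$ times its norm. So $\nu$ increases by at most $Ct$.

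Now consider networks with $m_1=k$. In (A) allow arbitrary finite later widths, and in (B) require all widths to be $k$. For $r\in[-1,1]$ define
$$\Omega_k(r)=\min\Big\{\nu_k+\kappa^2,\ \inf\{\nu(\theta):\Delta_\theta=0\text{ at the anchors, the blockers and }\ell_k(r)\}\Big\}.$$
Weights on reservoir coordinates can be deleted, so this function does not depend on the reservoir dimension.

A feasible network with $\nu<\nu_k+\kappa^2$ is tight, and its last constraint says $r(\theta)\le r$. Hence $\Omega_k$ is nonincreasing, and moving the kink shows that it is Lipschitz. Proposition VI.2 gives $\Omega_k(-1)=\nu_k+\kappa^2$, while $g_k$ gives $\Omega_k(0)\le\nu_k$.

By absolute continuity, $\Omega_k$ has a strictly negative derivative at some $r_k\in(-1,0)$. Put $\Omega_k^*=\Omega_k(r_k)$. Then $\Omega_k^*<\nu_k+\kappa^2$, and $\Omega_k(r_k+t)\le\Omega_k^*-ct$ for $t$ in some interval $[0,t_0]$.

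For (i), correct the anchors and move the kink by $\psi(\theta)$. The result is feasible for $\Omega_k(r_k)$.

For (ii), choose a feasible network within $1/n$ of $\Omega_k(r_k+t)$. In (A) we must also bound its later widths. Let $H$ be the number of constraint points, and normalize the nonzero hidden units to path norm one. Apply Carathéodory's theorem to the output, and then to each retained unit above the second hidden layer, working downwards. This preserves the values at the $H$ points, does not increase $\nu$, and leaves later widths at most $H^L\le n$. For large $n$ the network is tight and has the stated properties. ∎

### B. Proofs of the results in Section VII

**Proof of Lemma VII.1.** The probes of index above $C\log n$ and the $z_i$ with $i>n^{3/a}$ have total mass $O(n^{-3})$. Polynomially many atoms remain, so Chernoff's bound and a union bound give (a).

Chernoff's bound also shows that at most $CnI^{-a}$ observations fall on $\{z_i:i>I\}$, simultaneously for $I\in[\sqrt n,n^2]$. For $I=I_*$ this number is $CI_*\log^2n$.

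Conditionally on the design, $n\|\bar\epsilon\mathbf 1_E\|_n^2/\sigma_\epsilon^2$ is chi-squared, with one degree of freedom for each observed atom in $E$. All $z_i$ with $i\le I_*$ are observed, because $n\mu(z_i)\ge c\log^2n$. Chi-squared tail bounds give (b).

For (c), fix $N$ observations. Let $G_l$ be the expected supremum of $|\sum_i\epsilon_ig(x_i)|$ over depth-$l$ networks of any widths with $\nu\le1$. For affine functions, $G_1\le\sigma_\epsilon\sqrt{2N}$. Each subsequent class is the absolutely convex hull of the image of the preceding one under $\sigma$. The Sudakov–Fernique inequality therefore gives $G_{l+1}\le2G_l$, as in [9], [10].

The supremum is a $\sqrt{2N}$-Lipschitz function of the noise. By Gaussian concentration, it is at most $C\sqrt{N\log n}$ with probability at least $1-n^{-4}$. Apply this to the whole sample and to each of the at most $n^2$ tails. ∎

**Proof of Lemma VII.2.** In (B), the function
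$$f^*(x)+\sigma(2v_+\cdot x_{\rm res})-\sigma(2v_-\cdot x_{\rm res})$$
uses three neurons and has path norm at most $C+4|v|$.

In (A), use $q+3\le k$ first-layer neurons to compute $f^*$, the constant $1$, and the nonnegative coordinates $\zeta_1,\dots,\zeta_q,u$. Write $\operatorname{cas}=\cos+\sin$. On level $B$, the functions
$$B^{-q/2}\operatorname{cas}(2\pi\mathbf j\cdot\zeta),\qquad\mathbf j\in\{0,\dots,B-1\}^q,$$
form an orthonormal basis for counting measure. On that level, therefore, $v=\sum_{\mathbf j}b_{\mathbf j}\operatorname{cas}(2\pi\mathbf j\cdot\zeta)$, and Cauchy–Schwarz gives $\sum_{\mathbf j}|b_{\mathbf j}|\le|v|$.

Let $\phi_B$ be piecewise linear with knots in $B^{-1}\mathbb Z$, equal to $\operatorname{cas}(2\pi t)$ at the knots $t\in[0,qB)$ and to zero at all other knots. Consider
$$\phi_B\big(\mathbf j\cdot\zeta+4qB(Bu-1)\big).$$
On level $B$ this equals $\operatorname{cas}(2\pi\mathbf j\cdot\zeta)$. At every other atom of $\mu$ we have $|Bu-1|\ge1/2$ and $0\le\mathbf j\cdot\zeta<qB$, so it vanishes.

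This function is a combination of $O(B^2)$ second-layer units, with coefficients $O(B)$ and incoming weights $O(B^2)$. Its path norm is $O(B^5)$.

Observed levels have $B\le2n^{3/(aq)}$. Summing over $\mathbf j$ and the levels, and adding $f^*$, gives path norm at most
$$C+Cn^{15/(aq)}|v|\le C(1+n^\eta|v|).$$
Carathéodory's theorem on the sample reduces the second layer to at most $n$ units.

In both settings, any further layers carry the positive and negative terms of the output in two separate units. This leaves the path norm unchanged. ∎

**Proof of Proposition VII.3.** Write $\Delta=\Delta_{\hat\theta}$ and $\hat\nu=\nu(\hat\theta)$. Put
$$\lambda(I)=n^{-1/2-2\eta}I^{-a/2},$$
so that $\lambda(\sqrt n)=\lambda_-$. For $i\le I_*n^a$, Lemma VII.1(a) gives $N_{z_i}\le Cn^{1+2a}\mu(z_i)$. Whichever norm appears in the hypothesis, it follows that
$$\|\Delta\mathbf 1_{\le I_*n^a}\|_n\le Cn^{-1/4-a}.\tag{10}$$

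Let $I\in[\sqrt n,I_*]$ and $\lambda\ge\lambda(I)$. We bound $F(\hat\theta)$ from below by splitting the support into three parts.

- On the core, completing the square bounds the first two terms of $F$ below by $-C\log n/n$.
- On $\{z_i:i\le In^a\}$, by (10) and Lemma VII.1(b), the noise term is at most $C\sqrt{In^a/n}\,n^{-1/4-a}\le Cn^{-a/2}I/n$.
- On the remaining reservoir atoms, $f^*=0$. Since $a^2/2=3\eta$, Lemma VII.1(c) bounds the noise term by $Cn^{-\eta}\sqrt{\log n}\,\lambda(I)\hat\nu$.

Therefore
$$F(\hat\theta)\ge(1-o(1))\lambda\hat\nu-Cn^{-a/2}I/n.\tag{11}$$

*Case 1: $\lambda\le\lambda(I_*)$.* Compare $\hat\theta$ with the network of Lemma VII.2 for $v=\bar\epsilon\mathbf 1_{\rm res}$. We have $|v|^2\le n\|v\|_n^2\le CI_*\log^2n$ and $\lambda(I_*)=n^{-1-2\eta}\sqrt{I_*}\log n$. Hence
$$\tfrac12\|\Delta-\bar\epsilon\|_n^2\le\tfrac12\|\bar\epsilon\mathbf 1_{\rm core}\|_n^2+C\lambda(1+n^\eta|v|)=o(I_*/n).$$
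Lemma VII.1(b) then gives $\|\Delta\mathbf 1_{\le I_*}\|_n^2\ge cI_*/n\ge cn^{-1/2}$. This contradicts (10).

*Case 2: $\lambda=\lambda(I)$ for some $I\in[\sqrt n,I_*]$.* Use $v=\bar\epsilon\mathbf 1_{\le I}$ instead. Each of these atoms is observed at least $cnI^{-1-a}$ times, so $|v|^2\le CI^{2+a}/n$. Thus
$$F(\hat\theta)\le-\tfrac12\|v\|_n^2+C\lambda(1+n^\eta|v|)\le-cI/n+Cn^{-\eta}I/n.$$
This contradicts (11).

*Case 3: $\lambda\ge\lambda_-$.* This is the only remaining case. Take $I=\sqrt n$ in (11). Its last term is $o(\lambda)$, because $a/2>a/4+2\eta$. On the other hand,
$$F(\hat\theta)\le F(\theta_0)\le\lambda(\Omega_k^*+1/n).$$
So $\hat\nu\le\Omega_k^*+o(1)<\nu_k+\kappa^2$. Anchors and blockers have population and empirical mass bounded below, so $\Delta=o(1)$ at each of them. Hence $\hat\theta$ is $k$-tight and $\delta(\hat\theta)\le\delta_0$. ∎

**Proof of Proposition VII.4.** Write $p=p_k$. For a $k$-tight $\theta$, the error is supported on the anchors and the probes of $\ell_k$. Its squared population norm on those probes is comparable to
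$$\sum_{i\ge1}2^{-i(p-2)}\big(\psi(\theta)-2^{-i}\big)_+^2\asymp\psi(\theta)^p.$$
The upper bound is a geometric sum. For the lower bound, keep the term with $\psi/4<2^{-i}\le\psi/2$. Together with Lemma VII.1(a), this gives, in both norms,
$$c(\delta^2+\psi^p)-\frac{C\log n}n\le\|\Delta_\theta\|^2\le C\Big(\delta^2+\psi^p+\frac{\log^2n}n\Big).\tag{12}$$

From now on $\delta$ and $\psi$ refer to $\hat\theta$. Both $\Delta_{\hat\theta}$ and $\Delta_{\theta_t}$ are supported on the core. For such functions, $|\langle\epsilon,f\rangle_n|\le\frac14\|f\|_n^2+C\log n/n$. Combining $F(\hat\theta)\le F(\theta_t)$ with Lemma VI.3 and (12) yields, for $t\in[0,t_0]$,
$$c(\delta^2+\psi^p)+c\lambda t\le C\Big(t^p+\frac{\log^2n}n\Big)+C\lambda\Big(\delta+\psi+\frac1n\Big).\tag{13}$$

For the lower bound, put $\lambda'=\min(\lambda,\lambda_+)$ and $t=c_0(\lambda')^{1/(p-1)}$. If $c_0$ is small, the term $Ct^p$ is absorbed by $c\lambda t$. Also $t\gg1/n$, and
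$$\lambda t\ge c_0\lambda_-^{2\gamma}\ge c_0n^{-\gamma-a}\gg\frac{\log^2n}n,\tag{14}$$
because $\gamma+a<1$. Thus (13) forces $\delta+\psi\ge ct$. Since $p>2$ and $t\le1$, we obtain $\delta^2+\psi^p\ge ct^p\ge c(\lambda')^{2\gamma}$. Now (12) and (14) give the claim.

For the upper bound, take $\lambda=\lambda_+$ and $t=0$ in (13). Young's inequality gives
$$\delta^2+\psi^p\le C\big(\lambda_+^2+\lambda_+^{p/(p-1)}\big)\le C\lambda_+^{2\gamma},$$
and (12) completes the proof. ∎

### C. Proofs of the results in Section V

**Proof of Theorem V.1.** Work on the event of Lemma VII.1, which does not depend on $\lambda$ or on the widths. Let $k=k_0+j$.

For (i), if $\|\Delta_{\hat\theta}\|^2>n^{-1/2-4a}$, the claim follows from $\gamma_j>1/2$ and $4a<\tau$. Otherwise Propositions VII.3 and VII.4 give, for large $n$,
$$\|\Delta_{\hat\theta}\|^2\ge c\lambda_-^{2\gamma_j}\ge cn^{-\gamma_j-a}\ge n^{-\gamma_j-\tau}.$$

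For (ii), compare with $\theta_0$ and apply Lemma VII.1(c) to the estimator and to $f^*$:
$$\tfrac12\|\Delta_{\hat\theta}\|_n^2+(1-o(1))\lambda_+\nu(\hat\theta)\le\lambda_+(\Omega_k^*+o(1)).$$
Hence $\nu(\hat\theta)\le\Omega_k^*+o(1)$, and the errors at the anchors and blockers are $o(1)$. So $\hat\theta$ is $k$-tight with $\delta(\hat\theta)\le\delta_0$, and Proposition VII.4 applies. ∎

**Proof of Proposition V.3.** Write $\Delta=\Delta_{\hat\theta}$. The proof of the first bound in Lemma VII.1(c) is valid for every $\mu$. Comparison with $f^*$ at $\lambda_+$ gives, for large $n$,
$$\tfrac12\|\Delta\|_n^2+\lambda_+\nu(\hat\theta)\le\lambda_+M+\tfrac12\lambda_+(\nu(\hat\theta)+M).$$
So $\nu(\hat\theta)\le3M$ and $\|\Delta\|_n^2\le3M\lambda_+$.

Networks of path norm at most $4M$ are uniformly bounded and have Rademacher complexity $O(n^{-1/2})$. Symmetrization, contraction and the bounded difference inequality [9] give $\|\Delta\|_2^2\le\|\Delta\|_n^2+C\sqrt{\log n/n}$ with probability at least $1-1/n$. This proves (i).

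For (ii), rescale the output weights and differentiate the objective at scale one, as in [1]. This gives
$$\langle\epsilon-\Delta,f^*+\Delta\rangle_n=\lambda\nu(\hat\theta)\ge0.$$
Therefore, for every $\lambda\ge0$,
$$(\|\epsilon\|_n+\|f^*\|_n)\|\Delta\|_n\ge-\langle\epsilon,f^*\rangle_n.$$
The right side is at least $\sigma_\epsilon\|f^*\|_n/\sqrt n$ with probability greater than $0.15$. With probability tending to one, $\|\epsilon\|_n\le2\sigma_\epsilon$ and $\|f^*\|_n\ge\|f^*\|_2/2$. On the intersection of these events, $\|\Delta\|_n^2\ge c/n$. ∎
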